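\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\F}{\mathbb F}
\newcommand{\tr}{\operatorname{tr}}

\title{Halving Matrix Multiplication at Error Constant $\sqrt3$:\\
A Hexacode Construction and Near-Optimal Error at Strassen's Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the second-moment model of block-scaled fp8, the error of an exact matrix-multiplication algorithm is governed by a coefficient functional $\Phi$. Xie et al.\ certified that Strassen-type recursion pays a factor $5/3$ in RMS error for each level, although a level removes only one product in eight. How much of that price is due to speed itself? We show that very little is. A construction based on the hexacode multiplies $n\times n$ block matrices, $n=2\cdot4^d$, with $n^3/2+2n^2$ products, $\pm1$ encoders, and RMS constant exactly $\sqrt3$. At $n=32$ it saves more products than four Strassen levels, whose certified constant is $7.7$. Its growth factor exceeds the nuclear norm $n^3$ by $\sqrt2\,n^{5/2}$, and we prove this order optimal both for equally sparse $\pm1$ encoders and for encoders with flat spectrum. Combined with binary linear codes, the construction attains growth factor $(1+o(1))n^3$ with $O(n^{2.829})$ products, which determines the least $\Phi$ asymptotically at every larger budget. At Strassen's own budget of $7^\ell$ products, the best constant per level over all exact real algorithms lies between $1.069$ and $1.093$, in place of $5/3$.
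\end{abstract}

\section{Introduction and Positioning}

A fast matrix-multiplication algorithm rounds linear combinations of operand blocks, and its coefficients decide how strongly that rounding reaches the output. Xie et al.~\cite{xie} summarize this effect by a functional $\Phi$ and certify its minimum over all exact real rank-7 algorithms for $2\times2$ matrices. Their minimizer $T^*$, a re-basing of Strassen's algorithm~\cite{strassen}, has RMS constant $5/3$ relative to cubic multiplication, and $(5/3)^\ell$ at depth $\ell$. The certificate covers the composite orbit of $T^*$ and makes no claim about other algorithms of larger shape. This paper fixes only the number of products and asks how small $\Phi$ can then be.

Earlier accuracy optimization mostly works within the orbit of a known scheme. Dumas, Pernet, and Sedoglavic (DPS) found $T^*$ by minimizing the related growth factor $\Gamma$, and they did the same for a rank-48 scheme of size four~\cite{dps,dps48}. Sidebottom mixes such schemes across levels~\cite{sidebottom}. Recursion on a fixed scheme is normwise stable~\cite{ddhk}, but it makes $\Gamma/n^3$ grow as a power of $n$, about $n^{0.59}$ for $T^*$. On the lower-bound side, Dai and Lim identify the least $\Gamma$ with the tensor nuclear norm~\cite{dailim}, which Derksen showed to be $n^3$~\cite{derksen}. Miller showed that a componentwise form of stability requires $n^3$ products~\cite{miller}. We know of no published algorithm that saves a fixed fraction of the products while $\Gamma/n^3$ tends to one. Bounds on the exponent alone, now at $9/4$~\cite{openai}, do not address this question.

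Two older ideas are closest to our construction. Pan's trilinear aggregation merges products and subtracts the unwanted cross terms. It reaches $n^3/2+O(n^2)$ and even $n^3/3+O(n^2)$ products~\cite{pan,schwartz}, so our product count is not a rank record. However, an aggregate of two products has norm $2^{3/2}$ and delivers only two monomials, which costs a factor $\sqrt2$ in $\Gamma$. The second idea is to embed the product in an abelian group algebra. A group of order below $n^3$ necessarily creates collisions~\cite{cohn}, which Uffenheimer and Weinstein accept as approximation error~\cite{uw}. We choose an embedding whose collisions assemble into small convolutions. These can be subtracted exactly, with few products of small total norm.

This paper makes three contributions.
\begin{itemize}
\item \textbf{An explicit family with RMS constant $\sqrt3$.} Its first member multiplies $8\times8$ block matrices with $384$ products, and its saving tends to one half (Theorem~1).
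\item \textbf{Lower bounds above the nuclear norm.} Every saving forces an explicit excess in $\Gamma$. For two natural classes of encoders, the bound matches the family up to a constant factor (Theorem~2).
\item \textbf{The optimum over all algorithms.} We determine the least $\Phi$ asymptotically down to $n^{2.829}$ products (Theorem~3). At Strassen's budget we determine the best RMS constant to within $2.3\%$ per level (Theorem~4).
\end{itemize}
Appendices A--C complete the proofs.

\section{The Rank-Constrained Objective and Its fp8 Interpretation}

\subsection{Decompositions and the Coefficient Functionals}

A \emph{decomposition of size $n$} is a list $D=\{(U_r,V_r,W_r)\}_{r=1}^R$ of nonzero real $n\times n$ matrices such that
\[
\tr(ABC)=\sum_{r=1}^R\langle U_r,A\rangle\langle V_r,B\rangle\langle W_r,C\rangle .
\]
It multiplies $n\times n$ block matrices with $R$ block products. The matrices $U_r,V_r$ are the encoders and $W_r$ is the decoder. Term $r$ has magnitude $\lambda_r=\|U_r\|_F\|V_r\|_F\|W_r\|_F$. Following~\cite{xie}, put
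\[
\Phi_\kappa(D)=\sum_r\lambda_r^\kappa,\qquad R=\Phi_0,\quad \Gamma=\Phi_1,\quad \Phi=\Phi_2 .
\]
The cubic algorithm has $R=\Gamma=\Phi=n^3$. All three quantities multiply under Kronecker products, and none increases when a decomposition is restricted to a smaller size. Our objective is
\[
\Phi^*(n,R)=\inf\{\Phi(D): D\text{ has size $n$ and at most $R$ terms}\}.
\]

\subsection{The Error Constant and Its Floor}

Assumption~1 of~\cite{xie} takes iid zero-mean operands and uncorrelated rounding noise of relative RMS $s_q$ on the encoded combinations. The relative mean-squared error is then $2s_q^2\Phi(D)/n^3$ to leading order. We therefore call $\sqrt{\Phi(D)/n^3}$ the \emph{RMS constant} of $D$. Our theorems concern $\Phi$ and $\Gamma$ and do not depend on this assumption.

Summing the coefficients of the $n^3$ monomials $A_{ij}B_{jk}C_{ki}$ gives
\begin{equation}\label{eq:trace}
n^3=\sum_r\tr(U_rV_rW_r)\le\sum_r\lambda_r\sigma_r,
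\qquad \sigma_r=\|U_r\|_{\rm op}/\|U_r\|_F\le1 .
\end{equation}
This recovers Derksen's bound $\Gamma\ge n^3$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:floor}
\Phi\ \ge\ \Gamma^2/R\ \ge\ n^6/R .
\end{equation}
A related inequality for biased schemes appears in~\cite{precision}. Thus every algorithm has RMS constant at least $\sqrt{n^3/R}$. At the budget of one Strassen level this floor is only $1.069$.

\section{An Exact Hexacode Construction}

\subsection{The Local Identity and Its Extension by a Code}

\noindent\textbf{Theorem 1 (halving at constant $\sqrt3$).}
\emph{For every $d\ge1$ there is a decomposition $H_d$ of size $n=2\cdot4^d$ with
\[
R=\tfrac12n^3+2n^2,\qquad \Gamma=n^3+\sqrt2\,n^{5/2},\qquad \Phi=3n^3 .
\]
Each encoder has entries in $\{0,\pm1\}$, at most $4^d$ of them nonzero, and its nonzero singular values are equal. Each decoder is such a matrix times a power of two.}

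\medskip
The proof has two steps. The first is an identity for $4\times4$ matrices. The second embeds a larger product in a group algebra so that every collision is covered by that identity.

For the first step, let $\F_4=\{0,1,\zeta,\zeta^2\}$. For $I,J,K\in\F_2$, define linear forms on $\F_4^3$ by
\[
p_I(x)=x_1+Ix_3,\qquad q_J(x)=x_2+Jx_3,\qquad s_K(x)=x_1+x_2+(K+\zeta)x_3 .
\]
Up to equivalence, these six forms are the coordinates of the hexacode~\cite{conway}. For $\epsilon\in\F_2$ and real matrices $a,b,c$ indexed by $\F_4\times\F_4$, set
\[
G^{\epsilon}_{IJK}(a,b,c)=\sum_{x\in\F_4^3}
a[p_{I+\epsilon}(x),q_J(x)]\;b[q_{J+\epsilon}(x),s_K(x)]\;c[s_{K+\epsilon}(x),p_I(x)] .
\]

\noindent\textbf{Lemma 1 (local identity).}
\emph{For all $I,J,K$, we have $G^0_{IJK}=\tr(abc)$, while $G^1_{IJK}$ is a sum of $16$ terms of magnitude $2$. Each of these terms is $\frac14$ times a product of three linear forms whose coefficient matrices are signed permutation matrices.}

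\medskip
Both forms contain $64$ monomials. In $G^1_{IJK}$, the three index pairs all determine one common linear function of $x$, and fixing its value leaves a convolution on $(\F_4,+)$. The Walsh--Hadamard transform then evaluates the form with a quarter of the products and half of the total magnitude. Appendix~A gives the explicit formula.

The second step is stated for a general binary code, as Section~4 needs that form. Write $|y|$ for Hamming weight.

\medskip
\noindent\textbf{Lemma 2 (extension by a code).}
\emph{Let $\pi:\F_2^\mu\to\F_2^d$ be linear, and put $m=2^\mu$ and $n=m4^d$. For $0\le j\le d$, let $E_j$ be any decomposition of size $4^j$. There is a decomposition $D$ of size $n$ such that, for $\kappa=0,1,2$,}
\begin{equation}\label{eq:master}
\Phi_\kappa(D)=m^{\kappa-1}n^3+m^3\sum_{\delta\in\F_2^\mu\setminus\{0\}}
(16\cdot2^\kappa)^{|\pi\delta|}\;\Phi_\kappa(E_{d-|\pi\delta|}).
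\end{equation}

\noindent\emph{Proof.}
Index rows and columns by $\F_2^\mu\times\F_4^d$, and write $A_{IJ}$ for the block with labels $I,J\in\F_2^\mu$. For $x=(x^1,\dots,x^d)\in(\F_4^3)^d$, let $P_I=P_I(x)\in\F_4^d$ have $\nu$th coordinate $p_{(\pi I)_\nu}(x^\nu)$. Define $Q_J$ from $q$ and $S_K$ from $s$ in the same way. For each $x$ and each pair of characters $\varphi,\psi:\F_2^\mu\to\{\pm1\}$, form the \emph{main term}
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1{m^2}&\Bigl(\sum_{I',J}\varphi(I')\psi(J)\,A_{I'J}[P_{I'},Q_J]\Bigr)
\Bigl(\sum_{J',K}\psi(J')\varphi(K)\psi(K)\,B_{J'K}[Q_{J'},S_K]\Bigr)\\
&\times\Bigl(\sum_{K',I}\varphi(K')\psi(K')\varphi(I)\,C_{K'I}[S_{K'},P_I]\Bigr).
\end{aligned}
\end{equation}
Each bracket has a rank-one coefficient matrix with $m^2$ nonzero entries, all $\pm1$. There are thus $m^2\,64^d=n^3/m$ main terms, each of magnitude $m$. They account for the first summand of~\eqref{eq:master}.

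Averaging over $\varphi$ forces $I+I'=K+K'$, and averaging over $\psi$ forces $J+J'=K+K'$. Call the common value $\delta$. Since $\pi$ is linear, the sum of all main terms is
\[
\sum_{\delta}\sum_{I,J,K}\Bigl(\bigotimes_{\nu=1}^d
G^{(\pi\delta)_\nu}_{(\pi I)_\nu(\pi J)_\nu(\pi K)_\nu}\Bigr)
\bigl(A_{I+\delta,J},\,B_{J+\delta,K},\,C_{K+\delta,I}\bigr).
\]
By Lemma~1, the part with $\delta=0$ is $\sum_{I,J,K}\tr(A_{IJ}B_{JK}C_{KI})=\tr(ABC)$.

For $\delta\ne0$, each of the $m^3$ summands is a Kronecker product of $|\pi\delta|$ forms $G^1$ with a matrix multiplication of size $4^{d-|\pi\delta|}$. Decompose the former by Lemma~1 and the latter by $E_{d-|\pi\delta|}$, and subtract the resulting \emph{correction terms}. Multiplicativity gives the second summand of~\eqref{eq:master}. \hfill$\square$

\medskip
When every $E_j$ is the cubic algorithm, \eqref{eq:master} becomes
\begin{equation}\label{eq:simple}
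\frac R{n^3}=\frac1m+\sum_{\delta\ne0}4^{-|\pi\delta|},\qquad
\frac\Gamma{n^3}=1+\sum_{\delta\ne0}2^{-|\pi\delta|},\qquad
\frac\Phi{n^3}=2m-1 .
\end{equation}
Theorem~1 is the case of the repetition code, $\mu=1$ and $\pi(1)=(1,\dots,1)$, where $4^{-d}=2/n$. The main encoders have rank one and four nonzero entries. Each correction encoder is a signed permutation matrix inside one block of size $4^d$. The same holds for the decoders, which also carry the scalars $1/4$ and $4^{-d}$. This proves Theorem~1.

\subsection{Quantitative Consequences and the Excess in $\Gamma$}

Table~\ref{tab:compare} compares these schemes with the certified recursion. The scheme $H_1$ has $256$ main terms and $128$ correction terms, and each of its encoders is a signed sum of four blocks. It saves more than two levels of $T^*$ at nearly the error of one.

The constant $5/3$ can also be beaten at exactly its own budget. At size $16$, run $H_1$ on four of the eight $8\times8$ block products and the cubic algorithm on the rest. This gives $R/n^3=7/8$ and RMS constant $\sqrt2$.

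\begin{table}[t]
\centering
\begin{tabular}{@{}lrccc@{}}
\toprule
Scheme & $n$ & $R/n^3$ & RMS constant & Floor $\sqrt{n^3/R}$\\
\midrule
$T^*$, two levels~\cite{xie} & 4 & 0.766 & 2.78 & 1.14\\
Accurate rank 48~\cite{dps48} & 4 & 0.750 & $\ge2.78$ & 1.15\\
$H_1$ & 8 & 0.750 & \textbf{1.73} & 1.15\\
\addlinespace
$T^*$, four levels & 16 & 0.586 & 7.72 & 1.31\\
$H_2$ & 32 & 0.563 & \textbf{1.73} & 1.33\\
\addlinespace
$T^*$, six levels & 64 & 0.449 & 21.43 & 1.49\\
Eq.~\eqref{eq:simple}, even-weight code of length 3 & 256 & 0.438 & \textbf{2.65} & 1.51\\
\bottomrule
\end{tabular}
\caption{Fraction of products retained and $\Phi$-predicted RMS constant. The rank-48 entry follows from the published value $\Gamma=64(1+\sqrt2)$ and $\Phi\ge\Gamma^2/R$.}
\label{tab:compare}
\end{table}

The growth factor of $H_d$ is within a factor $1+\sqrt{2/n}$ of the nuclear norm. The next theorem shows that some excess is unavoidable. Through $\Phi\ge\Gamma^2/R$, each part also sharpens~\eqref{eq:floor}.

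\medskip
\noindent\textbf{Theorem 2 (the price of a saving).}
\emph{Let $D$ have size $n$ and $R\le n^3$ terms.}
\begin{enumerate}
\item[(a)] \emph{In all cases, $\Gamma-n^3\ge(n^3-R)^2/(2n\Gamma)$.}
\item[(b)] \emph{If the nonzero singular values of each $U_r$ are equal, then $\Gamma-n^3\ge(n^3-R)/(\sqrt n+1)$.}
\item[(c)] \emph{If each $U_r$ is a multiple of a $\{0,\pm1\}$ matrix with at most $w$ nonzero entries, then $\Gamma-n^3\ge(n^3-R)/(8\sqrt w)$.}
\end{enumerate}

The proof plays two constraints against each other. By~\eqref{eq:trace}, a small excess forces the $U_r$ to be close to rank one on average. A flattening of the six matrix indices shows that encoders of rank exactly one need $n^3$ products. Appendix~B makes the second constraint quantitative.

The class in (b) contains the cubic algorithm, $T^*$, $H_d$, and their Kronecker products. Within it, the excess of $H_d$ is optimal for its budget up to a factor $2\sqrt2+o(1)$.

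For (c), take $w=4^d$ and let $n$ be any multiple of $2w$. The Kronecker product of $H_d$ with a cubic algorithm saves at least a quarter of the products and has $\Gamma/n^3=1+w^{-1/2}$. By (c), every algorithm in the class that saves a quarter has $\Gamma/n^3\ge1+w^{-1/2}/32$. The least relative excess is therefore $\Theta(w^{-1/2})$.

\section{From Constant Savings to Strassen's Rank}

\subsection{The Asymptotic Optimum}

\noindent\textbf{Theorem 3 (optimum over all algorithms).}
\emph{Let $\tau_0=2+2/\log_2(16/3)=2.8281\ldots$ and $\tau_0<\tau<3$. There is $c>0$ such that every size $n$ has a decomposition with $O(n^\tau)$ terms and $\Gamma=(1+O(n^{-c}))\,n^3$. Moreover, uniformly for $n^\tau\le R\le n^3$,}
\[
\Phi^*(n,R)=\bigl(1+O(n^{-c})\bigr)\,\frac{n^6}{R}.
\]

The proof replaces the repetition code by a random linear code of rate $\rho=\mu/d$. The main terms then number $n^{2+2/(2+\rho)}$ and contribute exactly $n^3$ to $\Gamma$. The correction sum $\sum_{\delta\ne0}2^{-|\pi\delta|}$ has mean below $(2^\rho\cdot3/4)^d$, which tends to zero when $\rho<\log_2(4/3)$. This is the cutoff-rate calculation of coding theory~\cite{gallager}. Using the construction recursively for the $E_j$ keeps the correction terms few, and a final step evens out the magnitudes. Appendix~C gives the details.

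No other code in Lemma~2 improves $\tau_0$. Expand $2^{-|y|}=\prod_\nu\bigl(\frac34+\frac14(-1)^{y_\nu}\bigr)$ and sum over $y=\pi\delta$. Every character sum is nonnegative, so $\sum_\delta2^{-|\pi\delta|}\ge m(3/4)^d$. Since $\Gamma(E_j)\ge64^j$, a bound $\Gamma=O(n^3)$ forces $m=O((4/3)^d)$. The main terms alone then number $\Omega(n^{\tau_0})$.

\subsection{Strassen's Budget}

The exponent $\tau_0$ is slightly above $\log_27=2.8073\ldots$. Raising the rate a little past the cutoff closes that gap at a small cost in $\Gamma$.

\medskip
\noindent\textbf{Theorem 4 (the constant per level).}
\emph{There are decompositions of size $2^\ell$ with $o(7^\ell)$ terms and $\Gamma=O(8.18^\ell)$. The best RMS constant with $7^\ell$ products satisfies}
\[
1.069^\ell\ \le\ \sqrt{\Phi^*(2^\ell,7^\ell)/8^\ell}\ \le\ O(1.093^\ell).
\]

For comparison, $\ell$ levels of $T^*$ have $\Gamma=(12.066\ldots)^\ell$ and RMS constant $(1.666\ldots)^\ell$, while the cubic algorithm has $\Gamma=8^\ell$. Appendix~C proves the theorem by two further applications of Lemma~2.

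\section{Conclusion}

The factor $5/3$ per level is sharp for the rank-7 recursion, but it greatly overstates the cost of saving products. One identity over $\F_4$ saves nearly half of them at RMS constant $\sqrt3$. With a good code, it meets the universal floor down to $n^{2.829}$ products and comes within $2.3\%$ per level of that floor at Strassen's budget.

Two mathematical gaps remain. We do not determine the exact constant in Theorem~4. For unrestricted real encoders, the least excess $\Gamma-n^3$ at the budget of $H_d$ is located only between orders $n^2$ and $n^{5/2}$.

The practical scope is also limited. We count block products, not additions or memory traffic, and we report no kernel measurements. The fp8 meaning of the results rests on the model of~\cite{xie}, which has not been tested on these schemes.

\appendix
\numberwithin{equation}{section}
\section*{Technical Appendix}
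Appendix~A proves Lemma~1, Appendix~B proves Theorem~2, and Appendix~C proves Theorems~3 and~4.

\section{Proof of the Local Identity}

Put $t=I+J+K+\zeta$. Then $t\in\{\zeta,\zeta^2\}$, so $t^3=1$ and $1+t^2=t$. Write $i=p_I(x)$, $j=q_J(x)$, and $k=s_K(x)$. Their sum is $tx_3$. Hence $x_3=t^2(i+j+k)$, and $x\mapsto(i,j,k)$ is a bijection of $\F_4^3$. This gives
\[
G^0_{IJK}=\sum_{i,j,k}a[i,j]\,b[j,k]\,c[k,i]=\tr(abc).
\]

Flipping the label of any of the three forms adds $x_3$ to its value. Put $e=i+t^2j+tk$, so that $te=ti+j+t^2k$ and $t^2e=t^2i+tj+k$. The three row indices in $G^1_{IJK}$ are then
\begin{align*}
i+x_3&=ti+t^2j+t^2k=te+tj,\\
j+x_3&=t^2i+tj+t^2k=t^2e+tk,\\
k+x_3&=t^2i+t^2j+tk=e+ti .
\end{align*}
Now sum over $e$ as a free variable, and impose its definition by the factor $\frac14\sum_\chi\chi(e+i+t^2j+tk)$. Here $\chi$ runs over the four characters of $(\F_4,+)$, which take values $\pm1$. The result is
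\begin{equation}
\begin{aligned}
G^1_{IJK}=\frac14\sum_{e\in\F_4}\sum_\chi\chi(e)
&\Bigl(\sum_j\chi(t^2j)\,a[te+tj,\,j]\Bigr)
\Bigl(\sum_k\chi(tk)\,b[t^2e+tk,\,k]\Bigr)\\
&\times\Bigl(\sum_i\chi(i)\,c[e+ti,\,i]\Bigr).
\end{aligned}
\end{equation}
Since $t\ne0$, the coefficient matrix of each bracket is a signed $4\times4$ permutation matrix, of Frobenius norm $2$. There are $16$ terms, each of magnitude $2^3/4=2$. \hfill$\square$

\section{The Lower Bounds on the Excess}

Normalize $U_r,V_r,W_r$ to unit Frobenius norm and keep $\lambda_r$ as a coefficient. By~\eqref{eq:trace},
\begin{equation}\label{eq:deficit}
\sum_r\lambda_r(1-\sigma_r)\le\Gamma-n^3 .
\end{equation}

\paragraph{The flattening.}
For an $n\times n$ matrix $U$, let $M_r(U)$ be the $n^3\times n^3$ matrix whose entry in row $(i',j',k)$ and column $(i,j,k')$ is
\[
U[i',j]\;V_r[j',k]\;W_r[k',i].
\]
The monomial $A_{i'j}B_{j'k}C_{k'i}$ occurs in $\tr(ABC)$ exactly when $i=i'$, $j=j'$, and $k=k'$. Therefore $\sum_r\lambda_rM_r(U_r)$ is the identity matrix.

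The matrix $M_r(xy^\top)$ has rank at most one and Frobenius norm $\|x\|\|y\|$. The singular value decomposition thus gives $\|M_r(U)\|_*\le\|U\|_*$, where $\|\cdot\|_*$ is the sum of the singular values.

Choose any matrices $U_r^\circ$ of rank at most one. Then $\sum_r\lambda_rM_r(U_r^\circ)$ has a kernel of dimension at least $n^3-R$. On that kernel, $\sum_r\lambda_rM_r(U_r-U_r^\circ)$ acts as the identity, so it has at least $n^3-R$ singular values that are at least one. Hence
\begin{equation}\label{eq:rigid}
n^3-R\le\sum_r\lambda_r\|U_r-U_r^\circ\|_* .
\end{equation}

\paragraph{Parts (a) and (b).}
Let $U_r^\circ$ be a leading term in the singular value decomposition of $U_r$. Then
\[
\|U_r-U_r^\circ\|_*\le\sqrt{n(1-\sigma_r^2)}\le\sqrt{2n(1-\sigma_r)} .
\]
By \eqref{eq:rigid}, Cauchy--Schwarz, and \eqref{eq:deficit}, we get $(n^3-R)^2\le2n\Gamma(\Gamma-n^3)$. This is (a).

If $U_r$ has $h\le n$ nonzero singular values, all equal, then $\sigma_r=h^{-1/2}$ and
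\[
\|U_r-U_r^\circ\|_*=(h-1)/\sqrt h=(\sqrt h+1)(1-\sigma_r).
\]
Now \eqref{eq:rigid} and \eqref{eq:deficit} give (b).

\paragraph{Part (c).}
Write $U_r=Z/\sqrt z$, where $Z$ has entries in $\{0,\pm1\}$ and $z\le w$ of them are nonzero. Pick a column $u$ of $Z$ with probability $\|u\|^2/z$, as in standard length-squared sampling. Summing over the columns $v$ of $Z$,
\[
\mathbb E\sum_v\operatorname{dist}(v,\mathbb Ru)^2
=z-\frac{\|Z^\top Z\|_F^2}{z}\le z(1-\sigma_r^4)\le4z(1-\sigma_r).
\]
Fix a nonzero column $u$ that satisfies this bound.

For a column $v$, let $\theta u$ be its projection on $\mathbb Ru$, and let $\theta'$ be an integer nearest to $\theta$. On the support of $u$ we have $|v_i-\theta u_i|=|v_iu_i-\theta|\ge|\theta-\theta'|$. Consequently
\[
\|v-\theta'u\|^2=\|v-\theta u\|^2+(\theta-\theta')^2\|u\|^2\le2\|v-\theta u\|^2 .
\]
The columns $\theta'u$ form a matrix $Z^\circ$ of rank at most one, and $\|Z-Z^\circ\|_F^2\le8z(1-\sigma_r)$.

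The norm $\|Z-Z^\circ\|_*$ is at most the sum of the absolute values of the entries. These entries are integers, so that sum is at most $\|Z-Z^\circ\|_F^2$. With $U_r^\circ=Z^\circ/\sqrt z$ we obtain $\|U_r-U_r^\circ\|_*\le8\sqrt w\,(1-\sigma_r)$. Equations \eqref{eq:rigid} and \eqref{eq:deficit} give (c). \hfill$\square$

\section{The Asymptotic Constructions}

\paragraph{One step at rate $\rho$.}
Fix $0<\rho<1$ and put $\tau(\rho)=2+2/(2+\rho)$. For $n=2^L$, set $d=\lceil L/(2+\rho)\rceil$ and $\mu=L-2d$. For large $L$ we have $1\le\mu\le\rho d$. The main terms of Lemma~2 number $n^24^d\le4n^{\tau(\rho)}$. Suppose that for all $j\le d$,
\begin{equation}\label{eq:input}
R(E_j)\le C(16a)^j,\qquad \Gamma(E_j)\le C'(64g)^j,
\end{equation}
and define
\[
\alpha=4^\rho(1+a)/8,\qquad \beta=2^\rho(1+2g)/4 .
\]

Choose $\pi$ uniformly among linear maps, so that $\pi\delta$ is uniform in $\F_2^d$ for each $\delta\ne0$. By~\eqref{eq:master}, the expected number and the expected total magnitude of the correction terms are at most
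\[
Cm^4\Bigl(\frac{16+16a}2\Bigr)^d\le Cn^24^d\alpha^d
\qquad\text{and}\qquad
C'm^4\Bigl(\frac{32+64g}2\Bigr)^d\le C'n^3\beta^d,
\]
respectively. Divide each quantity by its bound and add. The sum has mean at most $2$, so some $\pi$ keeps both quantities within twice their bounds. For that $\pi$,
\begin{equation}\label{eq:step}
R\le4n^{\tau(\rho)}(1+2C\alpha^d),\qquad \Gamma\le n^3(1+2C'\beta^d).
\end{equation}

\paragraph{Recursion below the cutoff.}
Let $0.4<\rho<\log_2(4/3)$, and take $a=4^{\tau(\rho)-2}$ and $g=1$. Then $\beta<1$. Also $a<4^{5/6}<7/2$ and $4^\rho<16/9$, so $\alpha<1$. Choose $L_0$ so that $L\ge L_0$ implies $\mu\ge1$, $\alpha^d\le1/16$, and $\beta^d\le1/4$. Put $C=\max(8,2^{L_0})$ and $C'=2$.

We claim that every size $n=2^L$ has a decomposition with $R\le Cn^{\tau(\rho)}$ and $\Gamma\le2n^3$. For $L<L_0$, use the cubic algorithm. For $L\ge L_0$ we have $4^d<n$, so induction supplies~\eqref{eq:input}. Then \eqref{eq:step} gives
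\begin{equation}\label{eq:powers}
R\le(4+C/2)\,n^{\tau(\rho)}\le Cn^{\tau(\rho)},\qquad \Gamma\le(1+4\beta^d)\,n^3\le2n^3,
\end{equation}
which proves the claim. Since $d\ge L/3$, it also shows that $\Gamma=(1+O(n^{-c_1}))n^3$ for some $c_1>0$.

\paragraph{Evening out the magnitudes.}
Let a decomposition of size $n_0$ have $R_0$ terms and growth factor $\Gamma_0$, and let $R'>R_0$ be an integer. We build a decomposition of size $2n_0$ with
\begin{equation}\label{eq:level}
R\le8R',\qquad \Gamma=8\Gamma_0,\qquad \Phi\le\frac{8\Gamma_0^2}{R'-R_0}.
\end{equation}
Put $\Lambda=\Gamma_0/(R'-R_0)$ and $k_r=\lceil\lambda_r/\Lambda\rceil$, so that $\sum_rk_r\le R'$. Take the Kronecker product of term $r$ with $2\times2$ matrix multiplication. Write that second factor as the average of $k_r$ cubic algorithms, each in its own orthonormal bases. This yields $8k_r$ terms of magnitude $\lambda_r/k_r\le\Lambda$, and \eqref{eq:level} follows.

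With generic bases, no product is repeated. Two terms then share an encoder direction only within one cubic copy, where their other encoders are orthogonal. The schemes of Section~3 do not use this step.

\paragraph{Proof of Theorem 3.}
Choose $\rho\in(0.4,\log_2(4/3))$ with $\tau(\rho)<\tau$. Then choose $\eta\in(0,1)$ with $3\eta+(1-\eta)\tau(\rho)\le\tau-\eta$. Given $n$, let $n_1$ be the largest power of two not exceeding $n^{1-\eta}$, and put $b=\lceil n/(2n_1)\rceil$. Thus $n\le2bn_1\le(1+2n^{-\eta})n$.

Take the Kronecker product of the decomposition~\eqref{eq:powers} of size $n_1$ with the cubic algorithm of size $b$. With $c=\min(\eta,(1-\eta)c_1)$, it has
\[
R_0=O(n^{\tau-\eta}),\qquad 8\Gamma_0=(1+O(n^{-c}))\,n^3 .
\]
For large $n$ and $R\ge n^\tau$, apply~\eqref{eq:level} with $R'=\lfloor R/8\rfloor$ and restrict to size $n$. The result has at most $R$ terms, $\Gamma\le(1+O(n^{-c}))n^3$, and
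\[
\Phi\le\frac{(8\Gamma_0)^2}{8R'-8R_0}=(1+O(n^{-c}))\,\frac{n^6}R .
\]
The matching lower bounds are \eqref{eq:trace} and \eqref{eq:floor}. \hfill$\square$

\paragraph{Proof of Theorem 4.}
Start from~\eqref{eq:powers} with $\rho=0.41$. Since $4^{2/2.41}<3.17$, that family satisfies~\eqref{eq:input} with $a=3.17$ and $g=1$. We apply~\eqref{eq:step} twice, using the cubic algorithm for the finitely many small sizes.

First take $\rho=0.44$. Then $\alpha<1.85\cdot4.17/8<1$ and $\beta<1.0175$. At size $4^j$ we have $d\le2j/2.44+1$. Because $4^{2/2.44}<3.12$ and $1.0175^{2/2.44}<1.015$, the new family satisfies~\eqref{eq:input} with $a=3.12$, $g=1.015$, and new constants $C,C'$.

Next use that family as the $E_j$ with $\rho=0.478$. Then
\[
\alpha<1.94\cdot4.12/8<1,\qquad \beta<1.393\cdot3.03/4<1.0552 .
\]
We have $\tau(0.478)<2.8072<\log_27$ and $1.0552^{1/2.478}<1.022$. Hence size $2^L$ has a decomposition with
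\[
R_0=o(7^L),\qquad \Gamma_0=O\bigl((8\cdot1.022)^L\bigr)=O(8.18^L).
\]

Finally, apply~\eqref{eq:level} with $L=\ell-1$ and $R'=\lfloor7^\ell/8\rfloor$. This gives
\[
\Phi^*(2^\ell,7^\ell)=O\bigl((8\cdot1.022)^{2\ell}/7^\ell\bigr).
\]
The upper bound follows because $1.022\sqrt{8/7}<1.093$. The lower bound is~\eqref{eq:floor}, since $\sqrt{8/7}>1.069$. \hfill$\square$

\end{document}
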